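# The Price of Byzantine Resilience for Every Differentially Private Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the parameter-server model in which $n$ workers hold a common dataset, $f$ of them are Byzantine, and the server is honest but curious. Earlier analyses of differential privacy (DP) and Byzantine resilience (BR) in this model concern variants of SGD. We determine, up to logarithmic factors, the price of making an *arbitrary* private algorithm resilient, when privacy covers everything that the server sees.

Every $\epsilon$-DP algorithm with finite range can be emulated with privacy budget $\epsilon+\tilde O(\epsilon(1+f/\sqrt n)/\tau)$, so that no attack inflates the probability of any outcome by more than a factor $e^\tau$, apart from a small failure probability. We prove a matching lower bound for all interactive protocols under adaptive corruptions. For small $\tau$ and $f$ well above $\sqrt n$, the bounds agree up to a constant factor. If the Byzantine workers are fixed in advance, the term $f/\sqrt n$ disappears.

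The general emulation is not computationally efficient. For learning criteria such as the gradient norm, we give an efficient black-box protocol. It keeps the guarantee of the centralized algorithm, up to a near-optimal additive term that depends on neither the dimension nor the batch size.

## 1 Introduction

Distributed learning faces two different threats. A curious server may infer the training data from the messages that it receives, and Byzantine workers may send messages that ruin the model. The standard defenses are DP-SGD [1] and robust aggregation [2].

Guerraoui, Gupta, Pinot, Rouault and Stephan [3] combined these defenses for workers that own a common dataset. They found that Gaussian noise violates the variance-to-norm condition on which the theory of robust aggregation rested. Their relaxed condition gives an error floor that grows with the dimension, and they proposed large batches to reduce it. They asked whether other DP mechanisms fit better with BR, and they left lower bounds open.

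The common dataset isolates the conflict between the two requirements. Without privacy, all workers can run the same computation, and a majority vote removes the faults. Without faults, one worker can run a centralized private algorithm. With both requirements, honest workers must use secret noise, so they disagree, and every additional answer spends privacy on the same records. This raises a question that goes beyond SGD: ***what does it cost to make an arbitrary private algorithm Byzantine resilient?***

To measure the cost, say that a protocol has *distortion* $\tau$ if, under every attack, each outcome is at most $e^\tau$ times as likely as under the original algorithm, apart from a small failure probability. Such a protocol inherits every high-probability guarantee of that algorithm, with no assumption on the loss.

**Theorem (Informal).** *Let $\sqrt n\ll f\le 0.49n$ and $2\epsilon\le\epsilon'\le1$, and let $\delta'$ be polynomially small. Up to logarithmic factors, all $\epsilon$-DP algorithms can be emulated with distortion $\tau$ by $(\epsilon',\delta')$-private protocols if and only if*
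$$\tau\cdot\frac{\epsilon'}{\epsilon}\ \gtrsim\ \frac{f}{\sqrt n}.$$

Our contributions are the following.

**1. An efficient protocol for learning.** Suppose that the quality of a model is measured by a function of low sensitivity, such as the norm of the empirical gradient. We show (Section 3.1) that one honest run of any centralized private algorithm suffices, followed by logarithmically many scalar medians. For gradients bounded by $C$ and $m$ data points, an extra budget $\epsilon_0$ yields an extra error of $\tilde O(C(1+f/\sqrt n)/(\epsilon_0m))$.

**2. Emulating every private algorithm.** In Section 3.2 we remove the need for a quality measure. One protocol achieves arbitrarily small distortion in two rounds. Another keeps the privacy budget arbitrarily close to the original one.

**3. A lower bound for all protocols.** We show (Section 3.3) that against any $\epsilon$-private protocol, $f$ Byzantine workers can conceal the replacement of about $f/(\epsilon\sqrt n)$ records. The number of rounds, the noise distribution and the aggregation rule are unrestricted. Replacing $k$ records distorts an $\epsilon$-DP algorithm by at most $k\epsilon$. Hence, against the best protocols, $f$ Byzantine workers cause the same distortion as that many poisoned records.

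### Closely related prior works

The strongest earlier characterization is the trilemma of Allouah et al. [4]. For smooth strongly convex losses and a *per-worker* budget $\epsilon$, their optimal error is
$$\tilde\Theta\Big(\frac{d}{\epsilon^2nm^2}+\frac{f}{n}\cdot\frac1{\epsilon^2m^2}+\frac fnG^2\Big),$$
where $G$ measures heterogeneity. On a common dataset the workers' budgets compose, and their upper bound becomes $\tilde O((d+f)/(\epsilon^2m^2))$ for a total budget $\epsilon$. We replace $f$ by the optimal $f^2/n$, and we cover arbitrary algorithms and tasks. Their lower bound gives different datasets to different workers, so it does not apply here.

We know of no earlier general emulation theorem, or lower bound for the joint cost, in the common-dataset model. Our proofs use ideas from correlated sampling, private selection and collective coin flipping, which are credited in Appendix A.

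## 2 Problem Setting and Background

Each of $n$ workers holds the same dataset $D\in\mathcal X^m$. The server holds no data. The main example, as in [3], is to minimize
$$Q_D(\theta)=\frac1m\sum_{x\in D}q(\theta,x),\qquad\theta\in\mathbb R^d.$$

A *protocol* has a finite number of steps. At each step one party, determined by the transcript so far, sends a message that everyone sees. The parties have independent private coins, and the workers have no secret channels or shared keys. The last message is the server's output, which lies in a set $\mathcal Y$ or is the failure symbol $\perp$. Ill-formed messages are replaced by default values.

**Threat model.** An *attack* is a randomized, computationally unbounded strategy that observes the transcript. Before any step it may corrupt more workers, up to $f$ in total, and it chooses all later messages of the corrupted workers. It cannot retract a message. An attack is *static* if it fixes the corrupted set before the protocol starts.

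Throughout, $1\le f\le0.49n$; any constant below $1/2$ would do. We fix a failure parameter $\zeta\in(0,1/10)$ and write
$$\ell=\ln(n/\zeta),\qquad\Lambda=\ell+f\sqrt{\ell/n},\qquad\Gamma=\ell^{3/2}\Lambda .$$
Both $\Lambda$ and $\Gamma$ are $\tilde O(1+f/\sqrt n)$. The constants $c,c_0,c_1$, and those hidden in $O(\cdot)$, are universal.

### 2.1 Differential Privacy of a Protocol

Write $P\approx_{\epsilon,\delta}P'$ if $P(O)\le e^\epsilon P'(O)+\delta$ and $P'(O)\le e^\epsilon P(O)+\delta$ for all events $O$. Two datasets are *adjacent* if they differ in at most one record. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathcal M(D)\approx_{\epsilon,\delta}\mathcal M(D')$ for all adjacent $D,D'$. It is $\epsilon$-DP if this holds with $\delta=0$.

**Definition 1 (Private protocol).** A protocol is *$(\epsilon,\delta)$-private* if, for every attack, the map from $D$ to the entire transcript is $(\epsilon,\delta)$-DP.

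This is stronger than the per-step, per-worker guarantee analyzed in [3]. The attack may know both adjacent datasets, but it does not read from a corrupted worker's memory which of them is in use. Some restriction of this kind is unavoidable, since otherwise a corrupted worker could publish $D$.

### 2.2 Byzantine Resilience as Emulation

**Definition 2 (Emulation).** A protocol *$(\tau,\beta)$-emulates* $\mathcal M:\mathcal X^m\to\mathcal Y$ if, for every dataset $D$, every attack and every $S\subseteq\mathcal Y\cup\{\perp\}$,
$$\mathbb P[\text{output}\in S]\le e^\tau\,\mathbb P[\mathcal M(D)\in S]+\beta .$$

Here the attack may be tailored to $D$. The definition implies that the output is within total variation distance $\tau+\beta$ of $\mathcal M(D)$. It remains useful for large $\tau$ when $\mathcal M$ fails with probability far below $e^{-\tau}$, as is common in high dimension.

## 3 Combining Any Private Algorithm with Byzantine Resilience

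All proofs are in Appendix B.

### 3.1 Guarantee for Algorithms That Can Be Audited

Let $\psi_D(y)\in\mathbb R$ measure the error of an output $y$. It has *sensitivity* $\Delta$ if $|\psi_D(y)-\psi_{D'}(y)|\le\Delta$ for all $y$ and all adjacent $D,D'$. Suppose that $\mathcal M$ achieves error $\alpha$.

At least $f+1$ workers must be given a chance to propose a model, but running $\mathcal M$ that often would exhaust the privacy budget. In Algorithm 1, a worker therefore runs $\mathcal M$ only if the earlier proposals look poor.

> **Algorithm 1: Propose and audit**
>
> **Setup.** Given $\mathcal M,\psi,\alpha,\Delta,\epsilon_0$, let $w=12\Delta\ell/\epsilon_0$ and $s=w\sqrt n$. Start with an empty list $\mathcal L$.
>
> **Proposals.** For $i=1,\dots,f+1$:
> 1. Worker $i$ computes $x_i=\min_{y\in\mathcal L}\psi_D(y)$ and $\lambda_i=\exp((x_i-\alpha)/w-\ell)$. Both are infinite if $\mathcal L$ is empty.
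> 2. With probability $e^{-\lambda_i}$ it passes. Otherwise it sends a sample of $\mathcal M(D)$, which is appended to $\mathcal L$.
>
> **Audit.** While $|\mathcal L|>1$:
> 1. Split $\mathcal L$ into two halves $\mathcal L_0$ and $\mathcal L_1$.
> 2. Every worker sends $\min_{\mathcal L_0}\psi_D-\min_{\mathcal L_1}\psi_D+\mathcal N(0,s^2)$.
> 3. Keep $\mathcal L_0$ if the median of the $n$ messages is at most $0$. Otherwise keep $\mathcal L_1$.
>
> **Output** the remaining proposal, or $\perp$ if there is none.

**Theorem 1.** *Let $\epsilon\le2$ and $\epsilon_0\in(0,1]$. Suppose that $\psi$ has sensitivity $\Delta$, that $\mathcal M$ is $(\epsilon,\delta)$-DP, and that $\mathbb P[\psi_D(\mathcal M(D))>\alpha]\le\zeta$ for every $D$. Then Algorithm 1 is $(\epsilon+\epsilon_0,\ \delta+O(\zeta))$-private. Under every attack, with probability at least $1-3\zeta$, it outputs $y$ with*
$$\psi_D(y)\le\alpha+c_1\frac{\Delta\Gamma}{\epsilon_0}.$$
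*With probability at least $1-2\zeta$, the honest workers together run $\mathcal M$ at most once.*

Each worker evaluates $\psi_D$ at no more than $f+1$ points. The protocol is thus efficient whenever $\mathcal M$ and $\psi$ are.

### 3.2 Adapting the Approach to Arbitrary Algorithms

A general algorithm comes with no error function, and a Byzantine worker could propose a plausible sample that has some hidden bad property. We use the server's public coins to restrict that choice. From now on $\mathcal Y$ is finite, as it is for any algorithm that outputs a bounded number of bits. No privacy or accuracy bound depends on $|\mathcal Y|$. Write $p_D(y)=\mathbb P[\mathcal M(D)=y]$.

Algorithm 2 runs a race whose winner is an exact sample of $\mathcal M(D)$, known to all honest workers. Announcing the winner outright would not be private, because one record can change the result of a close race. The workers therefore first release the winning margin with noise. Let $\xi=c_0\Lambda/\sqrt{n\ell}$, where $c_0$ is the constant of Lemma 1.

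> **Algorithm 2: Race and confirm**
>
> **Setup.** Given $\tau$ and an integer $r\ge1$, let $s=\tau/(4\xi)$. The server broadcasts independent standard exponential variables $E_{t,y}$ for $t\in[r]$ and $y\in\mathcal Y$.
>
> **Race.** Each worker computes $T_{t,y}=E_{t,y}/p_D(y)$, the winners $Y_t=\arg\min_yT_{t,y}$, and the vector $v$ given by
> $$v_{t,Y_t}=\min\Big\{\tau,\ \min_{z\ne Y_t}\ln\frac{T_{t,z}}{T_{t,Y_t}}\Big\},\qquad v_{t,y}=0\ \text{ for }y\ne Y_t .$$
>
> **Round 1.** Each worker sends $v+\mathcal N(0,s^2I)$. The server lists all pairs $(t,y)$ at which the coordinate-wise median exceeds $\tau/2$.
>
> **Round 2.** Each worker sends $Y_t$ for the least $t$ such that $(t,Y_t)$ is listed, or $\perp$ if there is no such $t$.
>
> **Output** the majority message.

**Theorem 2.** *Let $\mathcal M$ be $(\epsilon,\delta)$-DP and let $\tau\in(0,1/2]$. Suppose that*
$$\epsilon':=c\,\frac{\epsilon\Lambda\sqrt r}{\tau}\le1 .$$
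*Then Algorithm 2 is $(\epsilon',\ O(r\zeta+r\delta/\epsilon))$-private, and it $(\tau,\ \tau^r+r\zeta)$-emulates $\mathcal M$.*

Round 1 uses the same ingredients as [3], namely independent Gaussian noise and the coordinate-wise median. The dimension disappears because they are applied to the margin vector $v$ in place of a gradient.

At the other end of the trade-off, the privacy budget can stay almost unchanged. The server publishes a random list of candidates, and the workers run Algorithm 1 on that list, with a likelihood as the error function.

**Theorem 3.** *Let $\mathcal M$ be both $(\epsilon,\delta)$-DP and $(\epsilon_1,\delta_1)$-DP, where $\epsilon\le\min\{1,\epsilon_1\}$. Let $\tau\ge\max\{15\ell,\ c\,\epsilon_1\Gamma\}$. Then some protocol $(\tau,4\zeta)$-emulates $\mathcal M$ and is*
$$\Big(\epsilon+c\,\frac{\epsilon_1\Gamma}{\tau},\ \ \delta+O\Big(\zeta+\frac{e^\tau\delta_1}{\epsilon}\Big)\Big)\text{-private}.$$

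For an $\epsilon$-DP algorithm, take $(\epsilon_1,\delta_1)=(\epsilon,0)$. If $\tau<15\ell$, apply Theorem 2 instead, with distortion $\min\{\tau,1/2\}$ and $r=\lceil2\ell\rceil$. In both cases the budget is at most $\epsilon+O(\epsilon\Gamma/\tau)$, provided that the second term is at most $1$. This is the upper bound in the informal theorem.

**Remark 1.** The second pair of parameters accommodates Gaussian noise. Suppose that $\mathcal M$ also satisfies $\rho$-zero-concentrated DP [5] with $\rho\le\epsilon^2$, as noisy full-batch gradient descent does under the usual calibration. For $\zeta\le\epsilon$ we may take $\delta_1=\epsilon\zeta e^{-\tau}$ and $\epsilon_1=4\epsilon\sqrt\tau$. The protocol is then $(\epsilon+O(\epsilon\Gamma/\sqrt\tau),\ \delta+O(\zeta))$-private.

### 3.3 Impossibility of Doing Better

**Theorem 4.** *Let $\epsilon'\le1$ and $0\le\delta'\le(\epsilon'/n)^4$, and set*
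$$K=\min\Big\{\frac{f^2}{6400\,n},\ \frac14\ln\frac1{\delta'}\Big\},\qquad k^*=\Big\lfloor\frac{f\sqrt{K/n}}{320\,\epsilon'}\Big\rfloor .$$
*Consider any $(\epsilon',\delta')$-private protocol, and any datasets $D,D'$ that differ in at most $k^*$ records. Then there are attacks $A,A'$ such that the transcript on $D$ under $A$ and the transcript on $D'$ under $A'$ are within total variation distance $26e^{-K}$.*

Group privacy says nothing beyond about $\ln(1/\delta')/\epsilon'$ records, and $k^*$ can be much larger than that. The proof joins $D$ to $D'$ by a chain of datasets. It then constructs a single distribution of transcripts that an attack can produce from every dataset in the chain. Privacy between consecutive datasets bounds the number of corruptions that these attacks need.

### 3.4 Quantifying the Interplay between DP and BR

**Corollary 1 (Price of emulation).** *In the setting of Theorem 4, suppose that $m\ge k^*$ and $\beta+e^{-K}\le\min\{\tau,1\}/100$. For every $\epsilon>0$, some $\epsilon$-DP algorithm with a one-bit output can be $(\tau,\beta)$-emulated by an $(\epsilon',\delta')$-private protocol only if*
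$$\tau\epsilon'\ge\frac{\epsilon f\sqrt{K/n}}{5120}.$$

Suppose that $f^2\ge1600\,n\ln(1/\delta')$ and $\tau\gg\delta'^{1/4}$, and take $\zeta=\Theta(\delta')$. The lower bound then reads $\tau\epsilon'=\Omega(\epsilon\Lambda)$. Theorem 2 with $r=10$ matches it up to a constant factor, including the dependence on $\delta'$. For $\epsilon'\ge2\epsilon$, Theorem 3 matches it up to a factor $O(\ell^{3/2})$.

We now return to the learning problem of [3].

**Corollary 2 (Stationary points).** *Suppose that $\|\nabla q(\theta,x)\|\le C$ for all $\theta$ and $x$.*

1. *Let $\epsilon,\epsilon_0\le1$. Suppose that a centralized $(\epsilon,\delta)$-DP algorithm achieves $\|\nabla Q_D(\theta)\|\le\alpha$ with probability $1-\zeta$ on every dataset. Then an $(\epsilon+\epsilon_0,\delta+O(\zeta))$-private protocol achieves, under every attack and with probability $1-3\zeta$,*
$$\|\nabla Q_D(\theta)\|\le\alpha+\frac{2c_1C\,\Gamma}{\epsilon_0m}.$$
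2. *There is a smooth convex loss on $\mathbb R$ with the following property. Every protocol as in Theorem 4, on some dataset and under some attack, fails with probability at least $1/2-13e^{-K}$ to achieve*
$$|\nabla Q_D(\theta)|<\frac{C\min\{k^*,m\}}{8m}.$$

For $f\gg\sqrt n$, the error due to Byzantine workers is therefore $\tilde\Theta(Cf/(\epsilon m\sqrt n))$ in the worst case, as long as this is below $C$.

**Impact of dimension and batch size.** Neither appears in the additional error, and the centralized algorithm keeps its own hyperparameters. Resilience even becomes relatively cheaper as the model grows.

For example, take any losses in $[0,1]$ over a finite class $\Theta$. The exponential mechanism [6] has excess risk $\alpha=2\ln(|\Theta|/\zeta)/(\epsilon m)$. Apply Theorem 1 with $\psi_D=Q_D-\min Q_D$, $\Delta=2/m$ and $\epsilon_0=\epsilon\sqrt{\Gamma/\ln|\Theta|}$. If $\ln|\Theta|\gg\Gamma$, both the budget and the error bound grow by only a factor $1+o(1)$.

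**Impact of adaptivity.** The factor $f/\sqrt n$ is entirely due to corruptions made during the execution.

**Corollary 3 (Static attacks).** *If $f\le n/3$ and attacks are static, there are protocols with the guarantees of Theorems 1–3 in which $\ell$ and $\Lambda$ are both $O(\ln(1/\zeta))$. The failure probabilities and additive privacy parameters increase by at most $\zeta$.*

## 4 Conclusion & Open problems

On a common dataset, every private algorithm with finite range can be made Byzantine resilient. The price is polylogarithmic against static attacks. Against adaptive attacks it is $\tilde\Theta(1+f/\sqrt n)$, and for $\epsilon$-DP algorithms it can be paid either in privacy or in distortion. The dependence on the dimension and the need for large batches found in [3] are thus not inherent in combining DP and BR. Three questions remain.

1. *Efficiency.* Theorems 2 and 3 use the probabilities $p_D(y)$, and their computation and communication are at least linear in $|\mathcal Y|$. Can the full output distribution of DP-SGD be emulated in polynomial time?
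2. *Logarithmic factors.* We do not know whether the additive $\ell$ in $\Lambda$, or the factor $\ell^{3/2}$ in $\Gamma$, is necessary.
3. *Partial replication.* Our protocols rely on the common dataset. What is the price when each record is held by only some of the workers?

## Appendix A. Related Work

**Combining privacy and BR.** The difficulty of combining noisy gradients with classical aggregation rules was identified in [7] and developed in [3]. Cheu, Smith and Ullman [8] bound the effect of manipulation on non-interactive local protocols. Recent works weaken the assumptions needed for convergence [9], study generalization [10], and treat user-level privacy [11]. They concern specific estimation or optimization problems in which each participant has its own data.

**Cryptographic approaches.** With secure channels, parties can generate noise jointly [12]. Commitments can certify that a curator used the correct noise [13, 14]. Like [3, 4], we use neither, and our lower bound does not apply when they are available.

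**Public randomness in private algorithms.** The race in Algorithm 2 is the classical Gumbel-max construction. Correlated sampling was used to connect privacy and replicability in [15, 16]. Choosing an output from a public random list is the basis of the compression schemes in [17, 18], and the proof of Theorem 3 borrows this idea. Those works do not consider Byzantine parties.

**Private selection.** Releasing a value after testing its stability is the propose-test-release method [19]. The analysis of the passes in Algorithm 1 follows an argument for private set cover [20]. The halving step is the binary-tree selection algorithm described in [21], with a median of $n$ answers in place of one trusted answer.

**Full-information protocols.** Sampling with faulty parties over a public channel goes back to [22]. Haitner and Karidi-Heller [23] show that $\tilde O(\sqrt n)$ adaptive corruptions can bias any coin flip, and our attack shares their idea of corrupting each speaker with a small probability. Their theorem does not imply ours, because our server can flip a fair public coin by itself. The common distribution in Theorem 4 is a per-worker version of sequentially normalized maximum likelihood [24].

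## Appendix B. Proofs omitted from the main paper

### B.1 Technical background

We use four standard facts [5, 25]. The first three hold for any fixed pair of datasets.

* **Composition.** The relation $\approx_{\epsilon,\delta}$ is preserved by post-processing, and both parameters add under adaptive composition.
* **Perturbation.** If $P\approx_{\epsilon,\delta}P'$ and each law is changed by at most $t$ in total variation, the new laws satisfy $\approx_{\epsilon,\delta+(1+e^\epsilon)t}$.
* **Gaussian noise.** Suppose that adaptively chosen vectors with Euclidean sensitivities $\Delta_1,\dots,\Delta_k$ are released with noise $\mathcal N(0,s^2I)$, and that $\sum_j\Delta_j^2\le\mu^2s^2$. The result is $(\mu^2/2+\mu\sqrt{2\ell},e^{-\ell})$-DP. For $\mu\le1$, it is therefore $(2\mu\sqrt\ell,e^{-\ell})$-DP.
* **Group privacy.** On datasets that differ in $k$ records, the outputs of an $(\epsilon,\delta)$-DP algorithm satisfy $\approx_{k\epsilon,\,\delta e^{k\epsilon}/\epsilon}$.

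By conditioning on the attack's coins, it suffices to verify Definition 1 for deterministic attacks. For the same reason, a private protocol stays private when those coins are appended to the transcript.

When analyzing a round of Gaussian messages, we imagine that all $n$ workers draw their prescribed messages and that the attack then replaces at most $f$ of them.

**Lemma 1 (Median).** *There is a constant $c_0$ for which the following holds with $\xi=c_0(f/n+\sqrt{\ell/n})=c_0\Lambda/\sqrt{n\ell}$. Draw $n$ independent samples from $\mathcal N(x,s^2)$. With probability at least $1-2e^{-\ell}$, however at most $f$ of them are replaced, the median is within $s\xi$ of $x$.*

*Proof.* Take $x=0$ and $s=1$. If the median exceeds $\xi$, then at least $n/2-f$ original samples exceed $\xi$. Put $t=f/n+\sqrt{\ell/n}$.

Suppose first that $t\le0.495$. For $c_0$ large enough, each sample exceeds $c_0t$ with probability at most $1/2-t$. The expected number of such samples is at most $n/2-f-\sqrt{n\ell}$, so Hoeffding's inequality bounds the probability by $e^{-2\ell}$.

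Otherwise $n<40000\,\ell$. Since $n/2-f\ge n/100$, a union bound over subsets gives
$$2^ne^{-n\xi^2/200}\le2^ne^{-c_0^2\ell/200}\le e^{-\ell}$$
for $c_0$ large enough. The lower tail is symmetric. ∎

**Lemma 2 (Exceptional outputs).** *Let $p\approx_{\epsilon_1,\delta_1}p'$ be laws on $\mathcal Y$, and let $\epsilon\le\min\{1,\epsilon_1\}$. The set*
$$\mathcal B=\{y:\ p(y)>e^{2\epsilon_1}p'(y)\ \text{ or }\ p'(y)>e^{2\epsilon_1}p(y)\}$$
*has mass at most $4\delta_1/\epsilon$ under both laws.*

*Proof.* Let $B$ be the set where the first inequality holds. Then $p(B)\le e^{\epsilon_1}p'(B)+\delta_1\le e^{-\epsilon_1}p(B)+\delta_1$. As $1-e^{-\epsilon_1}\ge\epsilon/2$, we obtain $p'(B)\le p(B)\le2\delta_1/\epsilon$. The other part of $\mathcal B$ is symmetric. ∎

### B.2 Proof of Theorem 1

**Accuracy.** At least one of the $f+1$ proposers is honest at its turn. Consider the first such turn $i$. If $x_i>\alpha+2w\ell$, then $\lambda_i>e^\ell$, so the worker passes with probability at most $\zeta$. Its proposal has error above $\alpha$ with probability at most $\zeta$. Hence, with probability at least $1-2\zeta$, the audit starts with $\min_{\mathcal L}\psi_D\le\alpha+2w\ell$.

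The audit has at most $k=\lceil\log_2(f+1)\rceil\le\min\{f,2\ell\}$ rounds. By Lemma 1, all medians are within $s\xi$ of their true values, except with probability $2ke^{-\ell}\le\zeta$. Each round then increases $\min_{\mathcal L}\psi_D$ by at most $s\xi$. The final error exceeds $\alpha$ by at most
$$2w\ell+2\ell s\xi=2w\big(\ell+c_0\Lambda\sqrt\ell\big)\le24(1+c_0)\frac{\Delta\Gamma}{\epsilon_0}.$$
We take $c_1=24(1+c_0)$.

**Number of runs.** The first honest proposal has error at most $\alpha$, except with probability $\zeta$. In that case each later honest worker proposes with probability at most $\lambda_i\le e^{-\ell}=\zeta/n$. So a second honest proposal occurs with probability at most $2\zeta$.

**Privacy of the proposals.** Fix adjacent $D,D'$ and a deterministic attack. Modify the protocol so that, after the first honest proposal, all honest workers pass. On each dataset this changes the law of the transcript by at most $2\zeta$.

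The execution is deterministic until the first honest proposal. Number the honest turns along this path by $t=1,2,\dots$, and let $\lambda_t,\lambda_t'$ be their rates on $D,D'$. At each turn either both rates are infinite, and the path ends, or their ratio lies in $[e^{-\kappa},e^\kappa]$, where $\kappa=\Delta/w=\epsilon_0/(12\ell)$.

Let $I$ be the turn of the first honest proposal, with $I=\infty$ if there is none. Put $S_t=\sum_{t'<t}\lambda_{t'}$. On $D$,
$$\mathbb P[I=t]=e^{-S_t}(1-e^{-\lambda_t}),\qquad\mathbb P[I=\infty]=e^{-S_\infty}.$$
Since $\mathbb P[I\ge t]=e^{-S_t}$, we have $\mathbb P[S_I>\ell]\le e^{-\ell}$.

Now consider a value $t$, possibly $\infty$, with $S_t\le\ell$. Recall that $1-e^{-a\lambda}\le a(1-e^{-\lambda})$ for $a\ge1$. The probability of $t$ on $D$ therefore exceeds its probability on $D'$ by a factor of at most
$$\exp\big((e^\kappa-1)\ell+\kappa\big)\le e^{3\kappa\ell}=e^{\epsilon_0/4}.$$
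By symmetry, the two laws of $I$ satisfy $\approx_{\epsilon_0/4,\,e^{-\ell}}$.

The modified proposal phase is a function of $I$ and one independent sample of $\mathcal M$. Its privacy parameters are thus $(\epsilon+\epsilon_0/4,\ \delta+e^{-\ell})$.

**Privacy of the audit.** Given the list, the audit is a post-processing of at most $2n\ell$ Gaussian releases, each of sensitivity $2\Delta$. We may take $\mu=2\Delta\sqrt{2n\ell}/s$, which gives $2\mu\sqrt\ell\le\epsilon_0/2$. Composing the two phases and undoing the modification proves the theorem. ∎

This proof is local in the dataset. Accuracy on $D$ uses only the error guarantee on $D$, and privacy for a pair $D,D'$ uses the hypotheses only for that pair. We rely on this in Section B.4.

### B.3 Proof of Theorem 2

For each $t$, the variables $T_{t,y}$ are independent exponentials with rates $p_D(y)$, and are infinite when the rate is zero. Hence $Y_t$ has law $p_D$.

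**Emulation.** Call race $t$ *clear* if $v_{t,Y_t}=\tau$. Comparing two independent exponentials gives
$$\mathbb P[\text{race $t$ is clear}]=\sum_y\frac{e^{-\tau}p_D(y)}{e^{-\tau}p_D(y)+1-p_D(y)}\ge e^{-\tau}.$$
Some race is therefore clear, except with probability $(1-e^{-\tau})^r\le\tau^r$. By Lemma 1, the medians at the $r$ coordinates $(t,Y_t)$ are accurate to within $s\xi=\tau/4$, except with probability $2re^{-\ell}\le r\zeta$.

Outside these two events, the winner of the first clear race $t^*$ is listed. All honest workers send the same message in Round 2, so the output is $Y_t$ for some $t\le t^*$. The event that races $1,\dots,t-1$ are not clear is independent of $Y_t$. Consequently
$$\mathbb P[\text{output}\in S]\le\sum_{t\ge1}(1-e^{-\tau})^{t-1}p_D(S)+\tau^r+r\zeta=e^\tau p_D(S)+\tau^r+r\zeta .$$

**Sensitivity of the margins.** Fix adjacent $D,D'$, and mark quantities computed on $D'$ by a prime. For $c\ge16$, the hypothesis gives $4\epsilon\le\tau/4$. Let $\mathcal B$ be the set of Lemma 2 for $(\epsilon_1,\delta_1)=(\epsilon,\delta)$.

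Call the server's coins *good* if, for all $t$ and on both datasets,
$$\min_{y\in\mathcal B}T_{t,y}>e^\tau\min_{y\notin\mathcal B}T_{t,y}.$$
Each of these $2r$ conditions fails with probability at most $e^\tau$ times the mass of $\mathcal B$. So the coins are good except with probability $O(r\delta/\epsilon)$. Fix good coins.

Deleting $\mathcal B$ now changes neither the winners nor the vectors $v,v'$. Outside $\mathcal B$, the two laws have the same support, and on it $|\ln T_{t,y}-\ln T'_{t,y}|\le2\epsilon$. On this support, $v_{t,y}$ equals $\min_{z\ne y}\ln(T_{t,z}/T_{t,y})$ clipped to $[0,\tau]$. It follows that
$$|v_{t,y}-v'_{t,y}|\le4\epsilon\qquad\text{for all }t,y. \tag{1}$$
At most two coordinates differ in each race, so $\|v-v'\|^2\le32r\epsilon^2$.

**Round 1.** We may take $\mu=\epsilon\sqrt{32rn}/s$. Then
$$2\mu\sqrt\ell=8\sqrt{32}\,c_0\frac{\epsilon\Lambda\sqrt r}{\tau}\le\epsilon'$$
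for $c$ large enough. This round has parameters $(\epsilon',e^{-\ell})$.

**Round 2.** Suppose that $Y_t\ne Y_t'$. Then $v'_{t,Y_t}=v_{t,Y'_t}=0$. By (1), both $v_{t,Y_t}$ and $v'_{t,Y'_t}$ are at most $\tau/4$. By Lemma 1, on either dataset, no winner of such a race is listed, except with probability $r\zeta$.

Modify Round 2 so that honest workers ignore the races with $Y_t\ne Y_t'$. This changes each law by at most $r\zeta$. The modified round is the same function of the earlier transcript on both datasets, so it is post-processing. Undoing the modification and averaging over the server's coins completes the proof. ∎

### B.4 Proof of Theorem 3

Put $W=\tau/5\ge3\ell$, $\epsilon_2=2\epsilon_1\ell/W$ and $\epsilon_0=2c_1\epsilon_1\Gamma/W$. For $c\ge10(1+c_1)$ we have $\epsilon_2+\epsilon_0\le c\,\epsilon_1\Gamma/\tau\le1$.

**Step 1: attaching a noisy likelihood.** Let $Z$ be Laplace noise of scale $W/\ell$, conditioned on $|Z|\le W$. Its density $g$ is at most $1$. The algorithm $\mathcal M^+(D)$ draws $y\sim p_D$ and returns $(y,u)$, where $u=p_D(y)e^Z$.

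This pair lies in $\Omega=\mathcal Y\times(0,e^W]$, whose volume is $V=|\mathcal Y|e^W$. Its density with respect to the uniform law on $\Omega$ is
$$\varphi_D(y,u)=Ve^{-z}g(z)\le Ve^W,\qquad z=\ln\frac{u}{p_D(y)},$$
with $\varphi_D=0$ when $p_D(y)=0$.

Fix adjacent $D,D'$, and let $\mathcal B$ be as in Lemma 2. Modify $\mathcal M^+$ by using unconditioned noise, and by setting $u=1$ whenever $y\in\mathcal B$. Each law changes by at most $e^{-\ell}+4\delta_1/\epsilon$.

Outside $\mathcal B$, the value $\ln p_D(y)$ changes by at most $2\epsilon_1$ between the two datasets. The modified algorithm is thus $\mathcal M$ followed by an $\epsilon_2$-DP Laplace release. Hence
$$\mathcal M^+(D)\approx_{\epsilon^+,\delta^+}\mathcal M^+(D'),\qquad\epsilon^+=\epsilon+\epsilon_2\le2,\quad\delta^+=\delta+O(\zeta+\delta_1/\epsilon). \tag{2}$$
We may assume that $\delta^+\le1$.

**Step 2: the protocol.** The server broadcasts $N=\lceil Ve^W\zeta^{-3}\rceil$ independent uniform points $(y_j,u_j)$ of $\Omega$. Let $\widehat{\mathcal M}(D)$ choose $j\in[N]$ with probability proportional to $\varphi_D(y_j,u_j)$, or choose $j=1$ if all the weights vanish. Define
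$$\psi_D(j)=\min\Big\{\ln\frac{u_j}{p_D(y_j)},\ 3W\Big\}.$$
Run Algorithm 1 with $\widehat{\mathcal M}$, $\psi$, $\alpha=W$, $\Delta=2\epsilon_1$ and $\epsilon_0$. If it returns $j$, output $y_j$. If it returns $\perp$, output $\perp$.

Since $W\ge3\ell$, we have $N/V\le2e^W\zeta^{-3}\le e^{2W}$. For every $S\subseteq\mathcal Y$ and every real $t$, a union bound gives
$$\mathbb P\big[\exists j:\ y_j\in S,\ u_j\le e^tp_D(y_j)\big]\le\frac NVe^tp_D(S)\le e^{2W+t}p_D(S). \tag{3}$$

We also need a concentration bound. Let $\chi:\Omega\to[0,Ve^W]$ have mean at most $1$ under the uniform law. Its variance is at most $Ve^W$, so Chebyshev's inequality gives
$$\mathbb P\Big[\Big|\frac1N\sum_j\chi(y_j,u_j)-\mathbb E\chi\Big|>\zeta\Big]\le\zeta. \tag{4}$$

**Step 3: emulation.** By (4) with $\chi=\varphi_D$, some weight is positive with probability at least $1-\zeta$. Every index of positive weight has $\psi_D(j)\le W$.

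By Theorem 1, with total probability at least $1-4\zeta$, the returned index satisfies $\psi_D(j)\le W+c_1\Delta\Gamma/\epsilon_0=2W$. Then (3) with $t=2W$ gives
$$\mathbb P[\text{output}\in S]\le e^{4W}p_D(S)+4\zeta\le e^\tau p_D(S)+4\zeta .$$

**Step 4: privacy.** Call the list *good* for $D,D'$ if two conditions hold.

1. Every $j$ with $y_j\in\mathcal B$ has $\psi_D(j)=\psi_{D'}(j)=3W$.
2. The empirical means of $\varphi_D$, $\varphi_{D'}$, $(\varphi_D-e^{\epsilon^+}\varphi_{D'})_+$ and $(\varphi_{D'}-e^{\epsilon^+}\varphi_D)_+$ are within $\zeta$ of their expectations.

By (3) with $t=3W$, Lemma 2 and (4), the list is good except with probability $8e^\tau\delta_1/\epsilon+4\zeta$. Fix a good list.

The first condition and the definition of $\mathcal B$ give $|\psi_D(j)-\psi_{D'}(j)|\le\Delta$ for all $j$. By (2), the last two functions in the second condition have expectation at most $\delta^+$. Therefore, for every $O\subseteq[N]$,
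$$\mathbb P[\widehat{\mathcal M}(D)\in O]\le\frac{e^{\epsilon^+}(1+\zeta)\,\mathbb P[\widehat{\mathcal M}(D')\in O]+\delta^++\zeta}{1-\zeta},$$
and the same holds with $D$ and $D'$ exchanged. Thus $\widehat{\mathcal M}(D)\approx_{\epsilon^+,\,\delta^++O(\zeta)}\widehat{\mathcal M}(D')$. On both datasets, $\widehat{\mathcal M}$ always has error at most $\alpha$.

The hypotheses of Theorem 1 now hold for this pair. Given the list, the transcripts satisfy $\approx_{\epsilon^++\epsilon_0,\,\delta^++O(\zeta)}$. Averaging over the list proves the theorem. ∎

### B.5 Proof of Theorem 4

The statement is trivial for $K<1$, so assume that $K\ge1$. Then $f\ge80\sqrt n$. Let
$$J=\Big\lfloor\frac{f}{80\sqrt{nK}}\Big\rfloor\ge1 .$$
If $K=f^2/(6400n)$, then $J=1$. Otherwise $J\le\sqrt n\le\delta'^{-1/8}=e^{K/2}$. In both cases $J\le e^{K/2}$.

Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $J\lfloor K/\epsilon'\rfloor\ge k^*$. We can therefore choose datasets $D=D_0,D_1,\dots,D_J=D'$ such that consecutive ones differ in at most $K/\epsilon'$ records.

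Note that $\delta'e^K/\epsilon'\le\delta'^{1/2}\le e^{-2K}$. By group privacy, under any fixed attack, the executions on consecutive datasets satisfy $\approx_{K,\,e^{-2K}}$. This includes the attack's coins.

**Step 1: a common distribution of transcripts.** The parties' coins are independent, and the attack sees only messages. Hence, given the transcript, the law of an honest party's next message does not depend on the attack. For the server, it does not depend on the dataset either.

Let $h$ be a partial transcript whose next speaker is worker $i$. Let $p_j(y\mid h)$ be the probability that this worker, if honest, sends $y$ on dataset $D_j$. For continuous messages, use densities with respect to the sum of these $J+1$ laws, and read the sums over $y$ below as integrals.

Let $\pi_{ij}(h)$ be the product of the factors $p_j$ over all messages of worker $i$ in $h$. Define
$$u_{ij}(h)=\frac{\pi_{ij}(h)}{\max_l\pi_{il}(h)},\qquad\sigma(h)=\sum_y\max_lu_{il}(h)\,p_l(y\mid h),$$
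$$\nu(y\mid h)=\frac{\max_lu_{il}(h)\,p_l(y\mid h)}{\sigma(h)}.$$
Some $u_{il}(h)$ equals $1$, so $\sigma(h)\ge1$. Let $R$ be the law of the transcript when the server follows the protocol and the workers' messages are drawn from $\nu$. Under $R$, all the denominators above are almost surely positive.

**Step 2: producing $R$ from each dataset.** Ignore the corruption budget for now, and define an attack $A_j$ as follows.

* When an uncorrupted worker is about to speak after $h$, corrupt it with probability $1-1/\sigma(h)$.
* A corrupted worker $i$ sends $y$ with probability proportional to $\nu(y\mid h)-u_{ij}(h)p_j(y\mid h)/\sigma(h)$, which is nonnegative. If this vanishes identically, it uses $\nu$.

**Claim.** *On $D_j$ under $A_j$, the transcript has law $R$. Given a partial transcript $h$, the events "worker $i$ is uncorrupted" are independent, with probabilities $u_{ij}(h)$.*

We argue by induction on $h$. Initially all $u_{ij}$ equal $1$, and a server message changes nothing. Suppose that worker $i$ speaks next.

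The probability that it stays uncorrupted and sends $y$ is $u_{ij}(h)p_j(y\mid h)/\sigma(h)$. The probability that it is corrupted when it speaks is $1-u_{ij}(h)/\sigma(h)$. This is exactly the total mass of the weights in the second rule. The two cases therefore add up to $\nu(y\mid h)$.

Given $y$, the worker is uncorrupted with probability
$$\frac{u_{ij}(h)p_j(y\mid h)}{\sigma(h)\nu(y\mid h)}=\frac{\pi_{ij}(h)p_j(y\mid h)}{\max_l\pi_{il}(h)p_l(y\mid h)}=u_{ij}(hy).$$
The step depends on the status of no other worker, so independence is preserved. This proves the claim.

**Step 3: a stopping time.** Let $h^*$ be the shortest prefix of the transcript with
$$\max_j\sum_i\big(1-u_{ij}(h^*)\big)\ge f/4, \tag{5}$$
or the whole transcript if there is no such prefix. From now on, write $u_{ij}=u_{ij}(h^*)$.

One message changes each sum in (5) by at most $1$. Hence $\sum_i(1-u_{ij})\le f/4+1\le f/2$ for every $j$. Let $N_j$ be the number of workers that $A_j$ has corrupted on $D_j$ by the end of $h^*$. The claim and Hoeffding's inequality give
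$$\mathbb P[N_j>f\mid h^*]\le e^{-f^2/(2n)}\le\min\{e^{-K},1/4\}. \tag{6}$$

Let $\bar A_j$ be the admissible attack that follows $A_j$ but makes no corruption after the $f$-th.

**Step 4: using privacy.** For $|j-j'|=1$, put $H_{jj'}=\sum_i(u_{ij}-u_{ij'})_+$. We show that
$$R\big[H_{jj'}\ge10\sqrt{nK}\big]\le6e^{-3K/2}. \tag{7}$$

Run $\bar A_j$, and record all messages and corruptions. Stop the record at $h^*$, or when $A_j$ would make its $(f+1)$-th corruption, whichever comes first. Let $P$ and $P'$ be the laws of this record on $D_j$ and on $D_{j'}$, both under the same attack $\bar A_j$. Then $P\approx_{K,\,e^{-2K}}P'$.

Let $Z_i$ be the product of the ratios $p_{j'}/p_j$ over the recorded messages that worker $i$ sent while uncorrupted. The factors due to the server and the attack cancel, so $P'/P=\prod_iZ_i$ on the support of $P$.

Let $F$ be the part of this support where $\prod_iZ_i<e^{-2K}$. Then $P(F)\le e^KP'(F)+e^{-2K}\le e^{-K}P(F)+e^{-2K}$, and so
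$$P(F)\le2e^{-2K}. \tag{8}$$

For any set $U$ of workers, $\prod_{i\in U}Z_i$ is the likelihood ratio of the execution in which the workers in $U$ use $D_{j'}$ and the others use $D_j$. Its expectation under $P$ is at most $1$. Averaging over all $U$ gives
$$\mathbb E_P\prod_i\frac{1+Z_i}{2}\le1. \tag{9}$$

For all $z\ge0$,
$$\frac{1+z}2\ge\sqrt z\,\exp\Big(\frac{(1-z)_+^2}{10}\Big). \tag{10}$$
For $z\ge1$ this is the inequality of arithmetic and geometric means. For $z\le1$, the square of the left side is $z+(1-z)^2/4\ge z(1+(1-z)^2/4)\ge ze^{(1-z)^2/5}$.

Suppose that $\sum_i(1-Z_i)_+\ge5\sqrt{nK}$ and that $F$ does not occur. By Cauchy–Schwarz, $\sum_i(1-Z_i)_+^2\ge25K$. By (10), the product in (9) is then at least $e^{-K}e^{5K/2}=e^{3K/2}$. Markov's inequality and (8) yield
$$P\Big[\sum_i(1-Z_i)_+\ge5\sqrt{nK}\Big]\le3e^{-3K/2}. \tag{11}$$

Now consider the execution on $D_j$ under $A_j$, coupled with that under $\bar A_j$. Let
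$$X=\sum_{i\text{ uncorrupted at }h^*}\Big(1-\frac{u_{ij'}}{u_{ij}}\Big)_+ .$$
By the claim, given $h^*$, this is a sum of independent variables in $[0,1]$ with total mean $H_{jj'}$. Its variance is at most $n/4$.

If $H_{jj'}\ge10\sqrt{nK}$, Chebyshev's inequality and (6) show that the event $\{X\ge5\sqrt{nK},\ N_j\le f\}$ has conditional probability at least $1/2$. On this event the record reaches $h^*$, and $Z_i=u_{ij'}/u_{ij}$ for every uncorrupted worker. The event in (11) then occurs. This proves (7).

**Step 5: conclusion.** There are $2J\le2e^{K/2}$ ordered pairs $(j,j')$. By (7), with $R$-probability at least $1-12e^{-K}$, all of them satisfy $H_{jj'}<10\sqrt{nK}$.

For each worker $i$, some $u_{il}$ equals $1$. On the event above, every $j$ therefore satisfies
$$\sum_i(1-u_{ij})\le\sum_i\sum_{l=0}^{J-1}|u_{il}-u_{i,l+1}|=\sum_{|l-l'|=1}H_{ll'}<20J\sqrt{nK}\le f/4 .$$
So (5) fails at $h^*$, which means that $h^*$ is the whole transcript.

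Together with (6), this shows that $A_j$ exceeds $f$ corruptions on $D_j$ with probability at most $13e^{-K}$. The transcript on $D_j$ under $\bar A_j$ is thus within $13e^{-K}$ of $R$. Take $A=\bar A_0$ and $A'=\bar A_J$. ∎

### B.6 Proofs of the corollaries

**Proof of Corollary 1.** The hypothesis gives $K\ge\ln100$, so $f\sqrt{K/n}\ge80K>320$. Hence $k^*\ge1$ and $k^*\ge f\sqrt{K/n}/(640\epsilon')$.

Let $\mathcal X=\{0,1\}$, and let $x$ be the number of ones in the dataset. Let $\mathcal M$ output $1$ with probability $1/(1+e^{-\epsilon(x-k^*/2)})$, and $0$ otherwise. This algorithm is $\epsilon$-DP.

Let $D$ have no ones and let $D'$ have $k^*$ ones. Then
$$\mathbb P[\mathcal M(D)=1]=\mathbb P[\mathcal M(D')=0]=\frac1{1+e^{\epsilon k^*/2}}\le\tfrac12e^{-\epsilon k^*/4}.$$
Use the attacks of Theorem 4. Apply Definition 2 to $S=\{1,\perp\}$ on $D$ and to $S=\{0\}$ on $D'$. Adding the two inequalities gives
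$$e^{\tau-\epsilon k^*/4}\ge1-26e^{-K}-2\beta\ge1-0.26\min\{\tau,1\}\ge e^{-\tau}.$$
Thus $\epsilon k^*\le8\tau$, which gives the stated bound. ∎

**Proof of Corollary 2.** For the first part, apply Theorem 1 to $\psi_D(\theta)=\|\nabla Q_D(\theta)\|$, which has sensitivity $2C/m$.

For the second part, let $\mathcal X=\{0,1\}$ and
$$q(\theta,x)=\frac C2\Big(\sqrt{1+\theta^2}-\frac{x\theta}2\Big).$$
This loss is smooth and convex, its derivative is bounded by $C$, and every $Q_D$ has a minimizer. Let $D$ have no ones and let $D'$ have $k=\min\{k^*,m\}$ ones.

Then $\nabla Q_D-\nabla Q_{D'}=Ck/(4m)$ everywhere, so no output meets the target on both datasets. By Theorem 4, the two failure probabilities sum to at least $1-26e^{-K}$. ∎

**Proof of Corollary 3.** The server draws a uniformly random committee of $n'=\min\{n,\lceil21\ln(1/\zeta)\rceil\}$ workers. The corrupted set is independent of this choice. By Hoeffding's inequality for sampling without replacement, the committee contains more than $f'=\lfloor0.49n'\rfloor$ Byzantine workers with probability at most $\zeta$.

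Run the protocol on the committee with parameters $(n',f')$. For these parameters, $\ell=\ln(n'/\zeta)$ and $\Lambda\le\ell+\sqrt{n'\ell}$ are both $O(\ln(1/\zeta))$. ∎
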